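# A MAJORIZING MEASURE THEOREM FOR SUMS OF INDEPENDENT RANDOM SETS AND RANDOM CONVEX FUNCTIONS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case mean Hausdorff distance between the Minkowski average of $\nu$ iid random subsets of a separable Hilbert ball and its convexified expectation. The result holds for every $\nu$ and for every continuous seminorm in which the distance is measured. The answer is a truncated form of Talagrand's functional $\gamma_{2,2}$ of the dual unit ball. In particular, all such random sets obey the Monte Carlo rate $\nu^{-1/2}$ if and only if $\gamma_{2,2}$ is finite. The same truncated functional gives the worst-case uniform error of averages of convex Lipschitz functions on any bounded set. We also obtain bounds of optimal order, for general distributions, for two classes of random mappings on bounded closed convex domains: bounded Lipschitz mappings with convex graphs (in the uniform distance) and bounded monotone mappings (for the gap of sample solutions).

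**Keywords:** concentration inequality, random set, Minkowski average, random set-valued mapping, generic chaining, sample average approximation.

## 1. Introduction

A concentration inequality has two parts: a bound on the mean error, and an exponential bound on fluctuations around it. For random sets the difficulty lies in the first part. Norkin and Wets (2012), extending (Artstein, 1984), studied such inequalities in a Hilbert space in order to justify the Monte Carlo method in infinite dimensions. They estimated the mean Hausdorff distance in finite dimension and for discrete distributions, and left general distributions open. They also stated a dimension-free one-sided bound, which turns out to be false (Remark 4.2 below). The basic question therefore remains: in which norms, and how fast, do averages of bounded random sets converge?

Known sufficient conditions treat the support function as a Lipschitz process on the dual unit ball $T$. This is the method of the central limit theorems in (Giné et al., 1983) and (Puri and Ralescu, 1985), and of finite-sample bounds in stochastic programming such as (Oliveira and Thompson, 2017). In its generic chaining form (Talagrand, 2014) it gives the bound $\gamma_2(T)/\sqrt\nu$. Negative results are known for balls, see (Shalev-Shwartz et al., 2009), (Feldman, 2016) and (Kadets and Zavarzina, 2024). We know of no matching bounds for a general $T$.

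We show that the right quantity is not $\gamma_2$. For a bounded subset $T$ of a Hilbert space $H$ put

$$\kappa_\nu(T)=\inf\ \sup_{x\in T}\Big(\frac1\nu\sum_{m=0}^{\nu-1}\operatorname{dist}(x,T_m)^2\Big)^{1/2},$$

where the infimum is over all nonempty sets $T_m\subset H$ with $\#T_m\le 2^m$. Let $T$ be closed, convex and symmetric, and let $\mathbf H_T$ be the Hausdorff distance for the seminorm with dual ball $T$. Our main result (Theorem 4.1) is that, for every $\nu$,

$$c\,\kappa_\nu(T)\le\sup_X\ \mathbf E\,\mathbf H_T\Big(\frac1\nu\sum_{i=1}^\nu X_i,\ \mathbf E\operatorname{co}X\Big)\le C\,\kappa_\nu(T).$$

Here $X$ ranges over random closed subsets of the unit ball of $H$, the $X_i$ are independent copies of $X$, and $c,C>0$ are universal.

We pass from functions to sets and then to mappings. The upper bound (Section 2) uses martingales formed from subgradients. Their increments are orthogonal, so the scales of the chaining add in squares. The lower bound (Section 3) starts from Talagrand's greedy partitioning and extracts a tree on which random values can be interpolated by a convex Lipschitz function. It is a multiscale version, valid in every bounded set, of Feldman's construction in the ball.

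## 2. Concentration inequalities for sums of random convex and saddle functions

Throughout, $H$ is a real separable Hilbert space with norm $|\cdot|$ and closed unit ball $\mathbb B$, and $T\subset H$ is bounded with diameter $D>0$. The letters $c,C$ denote positive universal constants that may change from line to line. Probability spaces are complete, and $\varepsilon_i$ are independent uniform signs.

We use the symmetrization inequalities (Ledoux and Talagrand, 1991, Lemma 6.3) and the bounded differences inequalities (Boucheron et al., 2013). The latter say that if changing the $i$-th of the independent arguments of $G$ changes $G$ by at most $c_i$, then $\operatorname{Var}G\le\frac14\sum c_i^2$ and $\mathbf P\{G>\mathbf EG+s\}\le\exp(-2s^2/\sum c_i^2)$.

The functional $\kappa_\nu$ is monotone, homogeneous and translation invariant, and $D/(2\sqrt\nu)\le\kappa_\nu(T)\le D$. The sets $T_{\lfloor m/2\rfloor}+T'_{\lfloor m/2\rfloor}$ show that

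$$\kappa_\nu(T+T')\le\sqrt2\,\big(\kappa_\nu(T)+\kappa_\nu(T')\big),\tag{1}$$

and the same bound holds for $T\times T'$. A segment of length $D$ has $\kappa_\nu\le D/\sqrt\nu$. Hence, for the orthogonal projection $\Pi$ onto a hyperplane,

$$\kappa_\nu(T)\le\sqrt2\,\big(\kappa_\nu(\Pi T)+D/\sqrt\nu\big).\tag{2}$$

We use Talagrand's functional in the form

$$\gamma_{2,2}(T)=\inf\ \sup_{x\in T}\Big(\sum_{k\ge0}2^k\operatorname{dist}(x,U_k)^2\Big)^{1/2},\qquad \#U_0=1,\quad \#U_k\le2^{2^k}.$$

The larger functional $\gamma_2$ has $\sum_k 2^{k/2}\operatorname{dist}(x,U_k)$ under the supremum. We have

$$c\,\gamma_{2,2}(T)\le\sup_\nu\sqrt\nu\,\kappa_\nu(T)\le C\gamma_{2,2}(T).\tag{3}$$

For the right inequality take $T_0=U_0$ and $T_m=U_k$ for $2^k\le m<2^{k+1}$. For the left one, suppose the supremum is finite. Then $T$ is totally bounded, and the $T_m$ can be projected onto its compact closed convex hull. A diagonal argument gives one sequence $(T_m)$ serving all $\nu$, and we take $U_k=\bigcup_{m<2^k}T_m$.

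Say that $f:T\to\mathbb R$ belongs to the class $\mathcal C(L)$ if there are maps $p,q:T\to L\mathbb B$ with

$$f(x)-f(y)\le\langle p(x)+q(y),\,x-y\rangle\qquad(x,y\in T).\tag{4}$$

Such a function is $2L$-Lipschitz. The class contains the restriction of any convex $L$-Lipschitz function: take a subgradient for $p$, and $q=0$. On a product of convex sets it contains every convex–concave function that is $L$-Lipschitz in each variable. To see this, pass from $(x_1,x_2)$ to $(y_1,y_2)$ through $(y_1,x_2)$, and let $p$ and $q$ be a partial subgradient and a partial supergradient.

**2.1 Theorem.** Let $f_1,\dots,f_\nu$ be independent random functions on $T$ that vanish at a fixed point of $T$. Suppose $f_i\in\mathcal C(L_i)$ with $\mathbf EL_i^2\le\sigma^2$, and put $G_\nu=\sup_T|\nu^{-1}\sum_i(f_i-\mathbf Ef_i)|$. Then

$$\mathbf EG_\nu\le C\sigma\kappa_\nu(T).$$

If also $L_i\le b$, then $\mathbf P\{G_\nu>C\sigma\kappa_\nu(T)+3bD\sqrt{t/\nu}\}\le e^{-t}$ for all $t>0$.

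The tail bound follows from the mean bound by bounded differences. The mean bound follows by symmetrization from the next lemma, applied conditionally on the $f_i$.

**2.2 Lemma.** Let $f_i\in\mathcal C(L_i)$ be deterministic and $L^2=\sum_{i\le\nu} L_i^2$. Then

$$\mathbf E\sup_{x\in T}\sum_{i\le\nu}\varepsilon_if_i(x)\le CL\sqrt\nu\,\kappa_\nu(T).$$

*Proof.* It suffices to bound $\mathbf E\sum_i\varepsilon_if_i(x)$ for an arbitrary $T$-valued function $x$ of the signs. Abbreviate $f_i(x),p_i(x),q_i(x)$ to $f_i,p_i,q_i$, and put $g_i=p_i+q_i$. For a family $V=(V_i)_{i\le\nu}$ of vectors or numbers write $\|V\|^2=\sum_i|V_i|^2$.

*Step 1: a filtration.* Put $\Gamma=2\sqrt\nu\,\kappa_\nu(T)\ge D$. Choose $(T_m)$ with $\sum_{m<\nu}\operatorname{dist}(\cdot,T_m)^2\le\Gamma^2$ on $T$, and let $U_k=\bigcup_{m<2^k}T_m$. Let $K$ be the least integer with $2^K>\nu$.

For $k<K$ let $\mathcal F_k$ be generated by the points nearest to $x$ in $U_0,\dots,U_k$, with ties broken by a fixed rule. Let $\mathcal F_K$ be generated by all the signs. Then $\mathcal F_0$ is trivial, and each $\mathcal F_k$ has at most $2^{2^{k+1}}$ atoms.

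Write $\mathbf E_k$ for the conditional expectation and $d_k=\mathbf E_k-\mathbf E_{k-1}$. Put

$$\rho_k^2=\mathbf E|x-\mathbf E_kx|^2,\qquad \delta_k^2=\mathbf E\big(\|d_kp\|^2+\|d_kq\|^2\big).$$

The $\rho_k$ decrease, and $\rho_k^2\le\mathbf E\operatorname{dist}(x,U_k)^2$ for $k<K$. Thus $\sum_{k<K}2^k\rho_k^2\le2\Gamma^2$. Orthogonality of martingale differences gives $\sum_k\delta_k^2\le2L^2$. By Cauchy–Schwarz,

$$\sum_{k=1}^K2^{k/2}\delta_k\rho_{k-1}\le3L\Gamma.\tag{5}$$

*Step 2: linearization.* Define

$$R_i^k=d_kf_i-\langle\mathbf E_{k-1}g_i,d_kx\rangle,$$

$$\operatorname{cov}_k(v)=\mathbf E_k\langle v-\mathbf E_kv,\,x-\mathbf E_kx\rangle=\sum_{j>k}\mathbf E_k\langle d_jv,d_jx\rangle .$$

Fix an atom of $\mathcal F_k$ and the atom of $\mathcal F_{k-1}$ containing it. Draw two independent points from the conditional laws of $x$ on these atoms. Apply (4) to them in both orders and take expectations. The result is

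$$\langle d_kq_i,d_kx\rangle+\operatorname{cov}_k(q_i)-\operatorname{cov}_{k-1}(p_i)\ \le\ R_i^k\ \le\ \langle d_kp_i,d_kx\rangle+\operatorname{cov}_k(p_i)-\operatorname{cov}_{k-1}(q_i).$$

With $z_i^j=(|d_jp_i|+|d_jq_i|)\,|d_jx|$, this gives $|R_i^k|\le\sum_{j\ge k}(\mathbf E_k+\mathbf E_{k-1})z_i^j$. Since $\mathbf E\|z^j\|\le\sqrt2\,\delta_j\rho_{j-1}$, Jensen's inequality and (5) yield

$$\sum_k2^{k/2}\mathbf E\|R^k\|\le3\sum_k2^{k/2}\sum_{j\ge k}\delta_j\rho_{j-1}\le CL\Gamma.\tag{6}$$

Summation by parts gives

$$f_i=\mathbf Ef_i+\langle\mathbf Eg_i,x-\mathbf Ex\rangle+\sum_{k=1}^K\langle d_kg_i,x-\mathbf E_kx\rangle+\sum_{k=1}^KR_i^k.\tag{7}$$

*Step 3: summation.* For a fixed family $v$ with $\|v\|=1$, bounded differences give $\mathbf P\{|\sum_i\varepsilon_iv_i|>1+t\}\le e^{-t^2/2}$. An $\mathcal F_k$-measurable family $V$ takes at most $2^{2^{k+1}}$ values. A union bound therefore gives

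$$\Big|\sum_i\varepsilon_iV_i\Big|\le(3\cdot2^{k/2}+\zeta)\,\|V\|,\qquad\text{where } \zeta\ge0,\quad\mathbf P\{\zeta>t\}\le(2/e)^{2^{k+1}}e^{-t^2/2}.\tag{8}$$

In particular $\mathbf E\zeta\le C2^{-k}$.

Multiply (7) by $\varepsilon_i$, sum over $i$ and take expectations. The first term contributes zero, and the second at most $2LD$. To the other two apply (8), with $V=d_kg$ and $V=R^k$. Since $\|d_kg\|\le4L$, $|x-\mathbf E_kx|\le D$ and $\|R^k\|\le4LD$, they contribute at most

$$C\sum_k\big(2^{k/2}\delta_k\rho_k+2^{k/2}\mathbf E\|R^k\|+2^{-k}LD\big).$$

By (5) and (6) this is at most $CL\Gamma$. ∎

## 3. Lower bounds for sums of random convex functions

Theorem 2.1 is sharp for every $T$ and every $\nu$, already for convex functions. For a random function $f$, write $f^\nu$ for the average of $\nu$ independent copies.

**3.1 Theorem.** For every $\nu$ there are a finite set $Y\subset T$ and a random function $f$ on $H$, with finitely many realizations, such that:

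(i) $f$ is a maximum of finitely many affine functions with slopes in $\mathbb B$, each of which equals $f$ at some point of $Y$;

(ii) $f$ vanishes at a fixed point $y_0\in Y$, and $f|_Y$ has the same law as $-f|_Y$;

(iii) $\mathbf P\{\min_Yf^\nu\le-c\,\kappa_\nu(T)\}\ge c$.

Note that $|f|\le D$ on $T$ and $\mathbf Ef=0$ on $Y$. The proof needs three lemmas.

By a *tree in* $A\subset H$ we mean a finite rooted tree whose leaves are points of $A$, and whose inner vertices $w$ carry numbers $r_w>0$ and $0<m_w\le\nu$ such that:

- $w$ has at least $e^{m_w}$ children;
- if the paths to two leaves $y,y'$ part at $w$, then $r_w\le|y-y'|\le33r_w$;
- $r_u\le r_w/2$ for every inner child $u$ of $w$.

Write $w\prec u$ if $w$ is a strict ancestor of $u$. The *value* of the tree is the minimum over leaves $y$ of $\sum_{w\prec y}m_wr_w^2$. A one-point tree has value zero. Let $\tau(A)$ be the supremum of the values of trees in $A$. It is finite when $A$ is bounded.

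The first lemma adapts the greedy partitioning of (Talagrand, 2014, Chapter 2).

**3.2 Lemma.** $\nu\,\kappa_\nu(T)^2\le C(\tau(T)+D^2)$.

*Proof.* Put $\rho_j=8^{-j}D$, $\tau_j(x)=\tau(T\cap(x+\rho_j\mathbb B))$ and $N=\lceil e^\nu\rceil$. The only cell of generation $0$ is $T$, with any of its points as center.

A cell $A$ of generation $j-1$ lying within $\rho_{j-1}$ of its center is split as follows. For $l=1,\dots,N-1$, as long as points remain, choose $x_l$ in the remaining part of $A$ that maximizes $\tau_{j+1}$ there up to an error $\rho_j^2$. The remaining points within $\rho_j$ of $x_l$ form the cell with index $l$ and center $x_l$. Whatever is left at the end forms a terminal cell with index $N$, which is not split again.

Let $x$ lie in the cell with index $l=l_j(x)\ge2$. The points $x_1,\dots,x_{l-1},x$ have mutual distances between $\rho_j$ and $16\rho_j$. At each of them $\tau_{j+1}$ is at least $\tau_{j+1}(x)-\rho_j^2$. Take nearly optimal trees in their $\rho_{j+1}$-neighborhoods in $T$, and join them under a new root with $r=\rho_j/2$ and $m=\min(\nu,\ln l)$. This is a tree in $T\cap(x+\rho_{j-2}\mathbb B)$. Hence

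$$\tfrac14\rho_j^2\min(\nu,\ln l_j(x))\le\tau_{j-2}(x)-\tau_{j+1}(x)+\rho_j^2 .$$

This also holds when $l=1$. Summing over $j\ge1$,

$$\sum_j\rho_j^2\min(\nu,\ln l_j(x))\le12\,\tau(T)+D^2.\tag{9}$$

Give the cell with successive indices $l_1,\dots,l_j$ the length $s=\sum_{i\le j}\log_2(4l_i^2)$. Since $\sum_l(4l^2)^{-1}<1/2$, the sum of $2^{-s}$ over all cells of positive generation is less than $1$. So at most $2^m$ cells, including $T$, have length at most $m$. For $m<\nu$ none of them is terminal, and we let $T_m$ be the set of their centers.

Let $0=s_0<s_1<\cdots$ be the lengths of the cells containing $x$. If $m<\nu$ and $s_{j-1}\le m<s_j$, then $\operatorname{dist}(x,T_m)\le\rho_{j-1}$. There are at most $3+3\min(\nu,\ln l_j(x))$ such $m$. Now apply (9). ∎

Let $0<\theta\le1/16$. Call a tree *$\theta$-regular* if every inner vertex $w$ has $m_w\ge1/\theta$, and every inner child $u$ of $w$ satisfies

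$$m_w\le\theta m_u,\qquad m_ur_u^4\le\theta\,m_wr_w^4.\tag{10}$$

These inequalities imply $r_u\le\sqrt\theta\,r_w$.

**3.3 Lemma.** If $T$ contains a tree of value $V_0$, it contains a $\theta$-regular tree whose value $V$ satisfies $V_0\le(1+1/\theta)^2V+4D^2/\theta$.

*Proof.* To *suppress* an inner vertex means to replace its subtree by the subtree of one of its children. This preserves the three properties of a tree.

First go from the root towards the leaves. Suppress $w$ whenever $\theta m_w<m_z$, where $z$ is its nearest retained ancestor. If there is none, use $m_z=1$ and $r_z=2D$. The scales $r$ at least halve at each step. So on the path to a surviving leaf, the vertices suppressed because of $z$ contribute at most $m_zr_z^2/\theta$.

Then go from the leaves towards the root. Suppress $w$ in favor of a current inner child $u$ whenever $m_ur_u^4>\theta m_wr_w^4$. In that case $m_wr_w^2\le\theta^{-1}m_ur_u^2(r_u/r_w)^2$. On the path to a surviving leaf, $u$ is the next retained vertex, and the vertices suppressed in its favor contribute at most $m_ur_u^2/\theta$.

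The second pass preserves the inequalities obtained in the first, so the final tree is $\theta$-regular. Combining the two estimates along each surviving path proves the claim. ∎

The next lemma uses the Hilbert structure. It shows that after thinning, each leaf can be separated from all the others by one linear functional, at all scales at once.

**3.4 Lemma.** There is a universal $\theta$ with the following property. Every $\theta$-regular tree can be thinned, keeping at least $e^{m_w/2}$ children of each retained inner vertex $w$, so that for every retained leaf $y$ and all numbers $\delta_w\ge0$ $(w\prec y)$ there is $a\in H$ with

$$|a|^2\le C\sum_{w\prec y}\delta_w^2,\qquad\langle a,y-y'\rangle\ge\delta_wr_w$$

whenever the retained leaf $y'$ parts from $y$ at $w$.

*Proof.* The constants below do not depend on $\theta$. Put $\eta=\theta^{1/4}$. We may assume that the root is inner and that each inner $w$ has exactly $\lceil e^{m_w}\rceil\le e^{2m_w}$ children. We work in the finite-dimensional span of the leaves.

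*Step 1: an auxiliary seminorm.* For each vertex $w$ fix a leaf $x_w$ of its subtree. These points stay fixed during the thinning. For a child $u$ of $w$ put $e_u=(x_u-x_w)/r_w$ and $\mu_u=m_w$, so that $|e_u|\le33$. Define

$$\|z\|_*=\max_u\ |\langle z,e_u\rangle|/\sqrt{\mu_u}.$$

The weights $\prod_{w\prec u}e^{-3m_w}$ of the vertices $u$ of depth $i$ sum to at most $e^{-i}$. Also $\sum_{w\prec u}m_w\le2\mu_u$. Hence $\sum_ue^{-6\mu_u}\le1$. For a standard Gaussian vector $G$, a union bound gives $\mathbf P\{\|G\|_*>33t\}\le2e^{6-t^2/2}$ when $t^2\ge12$. Thus $\mathbf E\|G\|_*\le C$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991, Section 3.3) states that the Euclidean unit ball is covered by at most $\exp(C(\mathbf E\|G\|_*/s)^2)$ balls of $\|\cdot\|_*$-radius $s$. So the leaves below $w$ can be divided into at most $e^{m_w/8}$ classes of $\|\cdot\|_*$-diameter at most $Cr_w/\sqrt{m_w}$.

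*Step 2: thinning.* Go from the leaves towards the root, choosing for each vertex $u$ a leaf $y_u$ of its thinned subtree. Suppose this has been done for the children of $w$. By two applications of the pigeonhole principle, there are at least $e^{3m_w/4}$ children any two of which satisfy

$$\|x_u-x_{u'}\|_*\le Cr_w/\sqrt{m_w},\qquad\|y_u-y_{u'}\|_*\le Cr_w/\sqrt{m_w}.\tag{11}$$

Fix one of them, $u_*$, and put $v_u=e_u-e_{u_*}=(x_u-x_{u_*})/r_w$. Then $|v_u|\le33$. If $\theta$ is small, then $m_w$ is large, and for at least $e^{m_w/2}$ of these children the numbers $|v_u|^2$ differ by at most $1/2$. Retain those children, and let $y_w=y_u$ for one of them. Distinct retained children satisfy

$$\langle v_u,x_u-x_{u'}\rangle=\tfrac12r_w\big(|v_u-v_{u'}|^2+|v_u|^2-|v_{u'}|^2\big)\ge r_w/4.\tag{12}$$

*Step 3: almost orthogonality.* Let $w_0,\dots,w_s,w_{s+1}=y$ be the path to a retained leaf. Write $m_k,r_k$ for the numbers at $w_k$, and $v_k=v_{w_{k+1}}$. By construction,

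$$\|v_k\|_*\le C/\sqrt{m_k},\qquad|\langle v_k,z\rangle|\le2\sqrt{m_k}\,\|z\|_*\quad\text{for all }z.\tag{13}$$

With (10) this gives $|\langle v_j,v_k\rangle|\le C\eta^{|j-k|}$. Therefore $|\sum t_kv_k|^2\le C\sum t_k^2$ for all real $t_k$.

Let a retained leaf $y'$ part from $y$ at $w_k$. We claim that

$$\langle v_k,y-y'\rangle\ge(\tfrac14-C\eta)r_k,\qquad|\langle v_j,y-y'\rangle|\le C\eta^{|j-k|}r_k\quad(j\ne k).\tag{14}$$

The first inequality follows from (12), because $y$ and $y'$ lie within $33\eta^2r_k$ of the corresponding points $x_u$ and $x_{u'}$. For the second, consider the edges $(w,u)$ on the two paths from $w_k$ to $y$ and to $y'$.

If $j<k$, write $y-y'$ as the signed sum of the vectors $y_u-y_w$ over these edges. By (11), $\|y-y'\|_*\le Cr_k/\sqrt{m_k}$. Then (13) gives the bound $C\sqrt{m_j/m_k}\,r_k\le C\eta^{k-j}r_k$.

If $j>k$, write $y-y'$ as the signed sum of the vectors $r_we_u$. By (13),

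$$|\langle v_j,e_u\rangle|\le C\min\big(1,\sqrt{m_w/m_j}\big)\le C(m_w/m_j)^{1/4}.$$

By (10), $m_w^{1/4}r_w$ is multiplied by at most $\eta$ at each step. The sum is therefore at most $C(m_k/m_j)^{1/4}r_k\le C\eta^{j-k}r_k$. This proves (14).

Finally put $t_j=\sum_l2^{-|j-l|}\delta_{w_l}$ and $a=8\sum_jt_jv_j$. Since $\sum t_j^2\le9\sum\delta_{w_l}^2$, the norm bound holds. Also $t_k\ge\delta_{w_k}$ and $t_j\le2^{|j-k|}t_k$. So for small enough $\eta$, (14) gives $\langle a,y-y'\rangle\ge t_kr_k\ge\delta_{w_k}r_k$. ∎

*Proof of Theorem 3.1.* Write $\kappa=\kappa_\nu(T)$, and let $C_1$ be a large universal constant.

Suppose first that $\kappa\le C_1D/\sqrt\nu$. Take $Y=\{y_0,y_1\}$ with $|y_1-y_0|\ge D/2$, and let $e$ be the unit vector in the direction $y_1-y_0$. The function $f(x)=\varepsilon\langle e,x-y_0\rangle$, with one random sign, has the required properties by the Paley–Zygmund inequality.

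Now suppose $\kappa>C_1D/\sqrt\nu$. Lemmas 3.2 and 3.3 give a $\theta$-regular tree of value $V\ge c\nu\kappa^2$. Thin it by Lemma 3.4, and let $Y$ be the set of retained leaves. Starting at the root, define

$$\lambda_w=\min\Big(m_wr_w^2,\ V-\sum_{z\prec w}\lambda_z\Big),\qquad\delta_w=\sqrt{\lambda_w/V}.$$

Every $y\in Y$ then satisfies

$$\sum_{w\prec y}\delta_w^2=1,\qquad\sum_{w\prec y}\delta_wr_w\sqrt{m_w}\ge\sqrt V.\tag{15}$$

Moreover $\delta_ur_u\le\sqrt\theta\,\delta_wr_w$ for every inner child $u$ of $w$. Indeed, either $\lambda_u=0$, or $\lambda_w=m_wr_w^2$ and (10) applies.

Attach independent signs $\varepsilon_u$ to the vertices. Put $\varphi(y)=\sum\delta_wr_w\varepsilon_u$, summed over the edges $(w,u)$ of the path to $y$. If $y$ and $y'$ part at $w$, then $|\varphi(y)-\varphi(y')|\le4\delta_wr_w$. Let $a(y)$ be the vector from Lemma 3.4, so that $|a(y)|\le C$. The convex function

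$$F(x)=\max_{y\in Y}\big\{\varphi(y)+4\langle a(y),x-y\rangle\big\}$$

then equals $\varphi$ on $Y$. Fix $y_0\in Y$. For a small universal $c$, the function $f=c\,(F-F(y_0))$ satisfies (i) and (ii).

Take $\nu$ independent copies, and let $\bar\varepsilon_u$ be the averaged signs. Descend from the root, always choosing a child with the smallest $\bar\varepsilon_u$, until a leaf $\hat y$ is reached. By the standard lower bound for binomial tails, the minimum of $N\ge2$ independent such averages has mean at most $-c\min(1,\sqrt{\ln N/\nu})$. At $w$ we have $N\ge e^{m_w/2}$ and $m_w\le\nu$. The signs at the children of $w$ are independent of the event that the descent reaches $w$. So by (15),

$$\mathbf E\varphi^\nu(\hat y)\le-c\,\mathbf E\sum_{w\prec\hat y}\delta_wr_w\sqrt{m_w/\nu}\le-c\sqrt{V/\nu}.$$

Since $\mathbf E\varphi(y_0)=0$, we obtain $\mathbf E\min_Yf^\nu\le-c\kappa$, with $c$ independent of $C_1$. By bounded differences, the variance of $\min_Yf^\nu$ is at most $D^2/\nu\le\kappa^2/C_1^2$. For large $C_1$, Chebyshev's inequality gives (iii). ∎

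## 4. Concentration inequalities for random sets

In this section $T$ is also closed, convex and symmetric, and $\|z\|_T=\sup_{u\in T}\langle u,z\rangle\le\frac D2|z|$. Every nonzero continuous seminorm on $H$ has this form. The setting therefore covers a Hilbert ball, such as a Sobolev ball, continuously embedded in an arbitrary Banach space.

For bounded sets define

$$\Delta_T(A,B)=\sup_{a\in A}\inf_{z\in B}\|a-z\|_T,\qquad\mathbf H_T(A,B)=\max\{\Delta_T(A,B),\Delta_T(B,A)\}.$$

Let $\|A\|_\infty=\sup_{a\in A}|a|$, let $h_A$ be the support function of $A$, and let $\operatorname{co}A$ be its closed convex hull. Random sets are nonempty, closed and Effros measurable, and $\mathbf E$ denotes their selection expectation. We use two standard facts (Molchanov, 2005): $h_{\mathbf E\operatorname{co}X}=\mathbf Eh_X$, and

$$\Delta_T(A,B)=\sup_{u\in T}\big(h_A(u)-h_B(u)\big)\quad\text{for convex }B.\tag{16}$$

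Put $S^\nu=\nu^{-1}\sum_{i\le\nu}X_i$ and $\bar X=\nu^{-1}\sum_{i\le\nu}\mathbf E\operatorname{co}X_i$.

**4.1 Theorem.** (a) Let $X_1,\dots,X_\nu$ be independent random sets, not necessarily convex, with $\mathbf E\|X_i\|_\infty^2\le\sigma^2$. Then

$$\mathbf E\,\mathbf H_T(S^\nu,\bar X)\le C\sigma\kappa_\nu(T).$$

If also $\|X_i\|_\infty\le b$, then for all $t>0$

$$\mathbf P\Big\{\mathbf H_T(S^\nu,\bar X)>C\sigma\kappa_\nu(T)+bD\sqrt{t/(2\nu)}\Big\}\le e^{-t}.$$

(b) For every $\nu$ there is a random finite set $X\subset\mathbb B$, with finitely many realizations, whose independent copies satisfy

$$\mathbf E\Delta_T(S^\nu,\bar X)\ge c\,\kappa_\nu(T),\qquad\mathbf E\Delta_T(\bar X,\operatorname{co}S^\nu)\ge c\,\kappa_\nu(T).$$

*Proof.* (a) The function $h_{X_i}$ is convex, $\|X_i\|_\infty$-Lipschitz and zero at $0$. So (16) and Theorem 2.1 give $\mathbf E\,\mathbf H_T(\operatorname{co}S^\nu,\bar X)\le C\sigma\kappa_\nu(T)$.

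To remove the convex hull we use the argument of (Cassels, 1975). Fix the sets. A convex combination of points of $S^\nu$ is the mean of $\nu^{-1}\sum z_i$ for suitable independent random points $z_i\in X_i$. Computing the variance shows that its Hilbert distance to $S^\nu$ is at most $\nu^{-1}(\sum\|X_i\|_\infty^2)^{1/2}$. Hence

$$\mathbf E\,\mathbf H_T(S^\nu,\operatorname{co}S^\nu)\le\sigma D/(2\sqrt\nu)\le\sigma\kappa_\nu(T).$$

The tail bound holds because replacing one set changes $\mathbf H_T(S^\nu,\bar X)$ by at most $bD/\nu$.

(b) Choose a unit vector $e$ and $\ell\ge D/4$ with $\ell e\in T$. Let $\Pi$ be the projection onto $e^\perp$. The random singleton $\{\varepsilon e\}$ gives both bounds with $D/\sqrt\nu$ in place of $\kappa_\nu(T)$. By (2), it remains to obtain them with $\kappa_\nu(\Pi T)$, which we may assume positive.

Apply Theorem 3.1 to $\Pi T\subset e^\perp$ and write $f(x)=\max_l(\langle g_l,x\rangle+\alpha_l)$. By (i) and (ii), $|\alpha_l|\le3D/2$. The set $X=\{(g_l+\alpha_le/\ell)/7\}_l$ therefore lies in $\mathbb B$. For $y\in\Pi T$ we have $(y+\ell e)/4\in T$, and $h_X$ equals $f(y)/28$ at this point. Both bounds now follow from (16), (ii) and (iii). ∎

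**4.2 Remark.** If $\dim H=\infty$, then $\kappa_\nu(\mathbb B)=1$. So in the Hilbert norm neither one-sided deviation has a distribution-free rate, and Theorem 4.2 of (Norkin and Wets, 2012) fails as stated.

Here is a direct example, of the type used in (Shalev-Shwartz et al., 2009). Let $X$ contain $0$ and, independently with probability $1/2$, each of the orthonormal vectors $e_1,\dots,e_N$. If $N\gg2^\nu$, then with probability close to one some $e_j$ lies in every $X_i$, and hence in $S^\nu$. But all coordinates of points of $\bar X$ are at most $1/2$.

The next statement characterizes the Monte Carlo rate, with no uniformity in the distribution assumed.

**4.3 Corollary.** If $\gamma_{2,2}(T)<\infty$, then $\mathbf E\,\mathbf H_T(S^\nu,\bar X)=O(\nu^{-1/2})$ for every iid sequence with $\mathbf E\|X_1\|_\infty^2<\infty$. If $\gamma_{2,2}(T)=\infty$, this fails for some iid sequence of finite subsets of $\mathbb B$.

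*Proof.* The first claim follows from (3) and Theorem 4.1(a).

For the second, put $W_\nu(X)=\mathbf E\sup_T|\sum_{i\le\nu}\varepsilon_ih_{X_i}|$. By (3), Theorem 4.1(b) and symmetrization, there are $\nu_j$ and random finite sets $X^{(j)}\subset\mathbb B$ with $W_{\nu_j}(X^{(j)})\ge2^j\sqrt{\nu_j}$. Let $X$ be drawn from the law of $X^{(j)}$ with probability $2^{-j}$, $j\ge1$.

Among $\nu=2^j\nu_j$ copies, at least $\nu_j$ have type $j$ with probability at least $1/2$. Dropping terms does not increase a Rademacher average, so $W_\nu(X)\ge2^{j/2-1}\sqrt\nu$. On the other hand, symmetrization gives $W_\nu(X)\le2\nu\,\mathbf E\,\mathbf H_T(S^\nu,\bar X)+D\sqrt\nu$. ∎

**4.4 Corollary.** Let $\mathcal E$ be an ellipsoid with positive semiaxes $a_1\ge a_2\ge\cdots$. For iid random subsets of $\mathcal E$, the worst-case mean Hausdorff distance between $S^\nu$ and $\bar X$ in the Hilbert norm equals, up to universal constants,

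$$\max_{j\le\nu}\ a_j\sqrt{j/\nu}.$$

Thus the rate $\nu^{-1/2}$ holds for all distributions exactly when $a_j=O(j^{-1/2})$.

*Proof.* Write $\mathcal E=A\mathbb B$ with $A$ diagonal. Since $|Az|=\|z\|_{\mathcal E}$, it suffices to compute $\kappa_\nu(\mathcal E)$.

The ellipsoid theorem (Talagrand, 2014, Section 4.1) states that an ellipsoid has $\gamma_{2,2}\le C\sup_ja_j\sqrt j$. Apply it to the section spanned by the first $\nu$ axes. Every point of $\mathcal E$ lies within $a_\nu$ of this section, which gives the upper bound.

For the lower bound, note that $\bigcup_{m<j}T_m$ has fewer than $2^j$ points. By a volume comparison, some point of the $j$-dimensional ball of radius $a_j$ in $\mathcal E$ is at distance at least $a_j/2$ from all of them. ∎

**4.5 Remark.** For $a_j=j^{-1/2}$ we obtain the rate $\nu^{-1/2}$, although $\gamma_2(\mathcal E)=\infty$. This gain requires convexity. Take $K=\lfloor\log_4\nu\rfloor\ge1$. Then $\mathcal E$ contains the product of the balls of radii $r_k=2^{-k}/\sqrt K$ in the coordinate blocks $[4^{k-1},4^k)$, $k\le K$. Choose a maximal $r_k/2$-separated set $Y_k$ in each ball. On $\prod_k Y_k$ the random function $\varphi(y)=\sum_kr_k\varepsilon_{k,y_k}$ is centered and $8$-Lipschitz, yet $\mathbf E\max\varphi^\nu\ge c\sqrt{K/\nu}$.

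The upper bound also gives a central limit theorem under a condition weaker than finiteness of Dudley's entropy integral.

**4.6 Corollary.** Suppose that the series defining $\gamma_{2,2}(T)$ converges uniformly on $T$ for some choice of $(U_k)$. For iid convex random sets with $\mathbf E\|X_1\|_\infty^2<\infty$, the variable $\sqrt\nu\,\mathbf H_T(S^\nu,\bar X)$ converges in law to $\sup_T|W|$, where $W$ is the centered Gaussian process with the covariance of $h_{X_1}$.

*Proof.* Let $s_k^2$ be the supremum over $T$ of the tail of the series from index $k$ on, so that $s_k\to0$. Split $T$ into at most $2^{2^k}$ cells according to the nearest point of $U_k$. Each cell has diameter at most $2^{1-k/2}s_k$, and its $\gamma_{2,2}$ is at most $2s_k$.

Condition on the sets and put $L^2=\sum_i\|X_i\|_\infty^2$. By Lemma 2.2 and (3), the oscillation of $\sum_i\varepsilon_ih_{X_i}$ on one cell has mean at most $CLs_k$. By bounded differences and a union bound, so does the largest oscillation over all cells.

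After symmetrization, this shows that $\sqrt\nu\,(h_{S^\nu}-h_{\bar X})$ is asymptotically tight in $\ell^\infty(T)$ (van der Vaart and Wellner, 1996, Theorem 1.5.6). Its finite-dimensional laws converge to those of $W$, and (16) finishes the proof. ∎

## 5. Concentration inequalities for random mappings in case of a general distribution

For general distributions some structure is necessary: the uniform law of large numbers can fail even for subdifferentials of convex functions (Tian and Royset, 2025). We treat two classes of mappings. For independent copies $S_i$ of a random mapping $S$, write $S^\nu(x)=\nu^{-1}\sum_iS_i(x)$.

**5.1 Theorem.** Let $T$ be as in Section 4, let $Z$ be a bounded convex subset of a separable Hilbert space, and let $b,\Lambda>0$. Assume that

(i) $S(x)$ is a random subset of $b\mathbb B$ for each $x\in Z$;

(ii) $S$ has a convex graph and is $\Lambda$-Lipschitz in the Hausdorff distance of $H$.

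Then $\mathbf U_\nu=\sup_{x\in Z}\mathbf H_T(S^\nu(x),\mathbf ES(x))$ satisfies

$$\mathbf E\mathbf U_\nu\le C\big(b\,\kappa_\nu(T)+\Lambda D\,\kappa_\nu(Z)\big),\qquad\mathbf P\big\{\mathbf U_\nu>\mathbf E\mathbf U_\nu+bD\sqrt{t/(2\nu)}\big\}\le e^{-t}\quad(t>0).$$

If $b\ge\Lambda\operatorname{diam}Z$, then for every $\nu$ some such mapping attains the first bound up to a universal constant.

*Proof.* The function $h_{S(x)}(u)$ on $Z\times T$ vanishes at $u=0$. It is concave and $\Lambda D$-Lipschitz in $x$, and convex and $b$-Lipschitz in $u$. Rescale its domain to $(\Lambda DZ)\times(bT)$ and apply Theorem 2.1, (1) and (16). The tail bound follows from bounded differences.

By Theorem 4.1(b), the constant mapping $b\operatorname{co}X$ attains the first term. For the second, take $f$ from Theorem 3.1 for the set $Z$, and a unit vector $e$ with $\|e\|_T\ge D/4$. The mapping $S(x)=\{\Lambda se:-\operatorname{diam}Z\le s\le-f(x)\}$ satisfies (i) and (ii), and $\mathbf U_\nu\ge\frac14\Lambda D\max_Y|f^\nu|$. ∎

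Now let $T$ be bounded, closed and convex, but not necessarily symmetric. Consider the inclusion $0\in\mathbf ES(x)+N_T(x)$, where $N_T$ is the normal cone. A *sample solution* is a point $\hat x\in T$ with $0\in S^\nu(\hat x)+N_T(\hat x)$. Its quality is measured by the usual gap function

$$\operatorname{gap}(x)=\sup\{\langle v,x-y\rangle:\ y\in T,\ v\in\mathbf ES(y)\}.$$

**5.2 Theorem.** Let $S:T\rightrightarrows H$ be a random monotone mapping with nonempty values in $b\mathbb B$, whose graph is a random closed set. For each $t>0$, with probability at least $1-e^{-t}$, every sample solution satisfies

$$\operatorname{gap}(\hat x)\le Cb\,\kappa_\nu(T)+5bD\sqrt{t/\nu}.$$

Conversely, for every $\nu$ there is such a mapping for which, with probability at least $c$, some sample solution has $\operatorname{gap}(\hat x)\ge cb\,\kappa_\nu(T)$.

*Proof.* We represent $S$ by a saddle function, an idea due to (Krauss, 1985). Put

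$$\Psi(x,y)=\sup_{|w|\le b}\ \inf_{(z,a)\in\operatorname{gph}S}\big\{\langle w,x-z\rangle+\langle a,z-y\rangle\big\}.$$

This is a random variable, because both extrema can be taken over countable dense families of measurable selections. It is $b$-Lipschitz in each argument. The infimum is affine in $x$ and jointly concave in $(w,y)$, so $\Psi$ is convex in $x$ and concave in $y$.

For $v\in S(y)$ and $v'\in S(x)$ we have

$$\langle v,x-y\rangle\le\Psi(x,y)\le\langle v',x-y\rangle.$$

For the left inequality take $w=v$ and use monotonicity. For the right one take $(z,a)=(x,v')$.

It follows that $\Psi(x,x)=0$, that $\operatorname{gap}(x)\le\sup_{y\in T}\mathbf E\Psi(x,y)$, and that $\Psi^\nu(\hat x,y)\le0$ for every sample solution $\hat x$ and all $y\in T$. Hence $\operatorname{gap}(\hat x)\le\sup_{T\times T}|\Psi^\nu-\mathbf E\Psi|$. Theorem 2.1 and (1) give the upper bound.

For the converse we may take $b=3$. After a translation, $T$ contains $0$ and $De/2$ for some unit vector $e$. Write points of $H$ as $(x,s)\in e^\perp\times\mathbb R$, let $\Pi$ be the projection onto $e^\perp$, and put $T'=\frac1{10}\Pi T\subset\Pi T$. Since $T\supset\frac1{10}T+\frac9{10}[0,De/2]$, we have

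$$T'\times[s_0,3s_0]\subset T,\qquad s_0=D/10.$$

There are a random convex $1$-Lipschitz function $f$ on $e^\perp$ with finitely many realizations, a finite set $Y\subset T'$, and a number $\alpha\in[c\kappa_\nu(T),D]$ such that

$$|f|\le D\ \text{on }\Pi T,\qquad\mathbf Ef=0\ \text{on }Y,\qquad\mathbf P\{\min_Yf^\nu\le-\alpha\}\ge c.$$

Indeed, by (2), either the function given by Theorem 3.1 for $T'$ or the random constant $\varepsilon D$ will do. Define

$$\Phi(x,s)=(s-s_0)_+\,\frac{f(x)+\alpha}{D}-2(s_0-s)_+ .$$

This function is convex in $x$, and it is concave in $s$ when $x\in\Pi T$. So $S=\partial_x\Phi\times\partial_s(-\Phi)$ is monotone on $T$. It has a closed graph and values in $3\mathbb B$.

For $y\in Y$ we have $S^\nu(y,s_0)=\{0\}\times[-2,\,-(f^\nu(y)+\alpha)/D]$. Thus $(y,s_0)$ is a sample solution whenever $f^\nu(y)\le-\alpha$. Every element of $\mathbf ES(y,3s_0)$ has last coordinate $-\alpha/D$, so $\operatorname{gap}(y,s_0)\ge\alpha/5$. ∎

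On the unit ball of $\mathbb R^d$, with $b=1$, a sample size of order $d/\epsilon^2$ is therefore necessary and sufficient to guarantee a small gap $\epsilon$ for all sample solutions with high constant probability. For convex minimization, order $d/\epsilon+1/\epsilon^2$ suffices up to logarithms (Carmon et al., 2023).

## 6. Conclusions

One functional, $\kappa_\nu$, determines the worst-case Monte Carlo error at every sample size, up to universal constants. It does so for convex Lipschitz functions on bounded subsets of a Hilbert space (Theorems 2.1, 3.1), for random subsets of a Hilbert ball in any continuous seminorm (Theorem 4.1), and for the two classes of mappings in Section 5 under the conditions stated there. In these problems $\gamma_{2,2}$ plays the role that $\gamma_2$ plays for Gaussian processes.

The lower bounds concern the worst distribution, and a particular distribution may behave better. We have not treated sets with unbounded values, or obtained exact rates for random subsets of convex bodies other than ellipsoids.
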